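# Optimal Gaussian approximation for intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event is recorded only between two visits, prediction and model checking must be based on a sample of intervals. García Meixide, Kosorok and Matabuena introduced the interval process for this purpose. Their main theorem is that it converges weakly to a Gaussian process under every distribution. We determine the exact speed of this convergence. For every distribution and every sample size $n\ge2$, the two processes can be coupled so that their uniform distance exceeds $C(\log n+x)/\sqrt n$ with probability at most $e^{-x}$, where $C$ is an absolute constant. A single interval-censored model shows that the rate $\log n/\sqrt n$ cannot be improved. The upper bound holds for averages of arbitrary i.i.d. random distribution functions. It therefore extends the Komlós–Major–Tusnády theorem from point masses to random probability measures, with no loss in the rate.

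## 1 Introduction

Many clinical endpoints are never seen at the moment they occur. The onset of a chronic disease, for example, is known only to lie between the last negative examination and the first positive one. Such data do not allow one to compute the empirical distribution function of the outcomes, on which conformal prediction and classical goodness-of-fit tests rely.

García Meixide, Kosorok and Matabuena (2024), abbreviated GKM below, proposed a substitute. They transform each observed interval by a fitted conditional distribution function, spread a unit mass uniformly over the result, and average over the sample. Their prediction algorithm, `uncervals`, draws its scores from this average. Their central result (GKM, Theorem 2) is that the underlying class of functions is universally Donsker.

That theorem gives no error bound at any finite sample size. For exactly observed data, the optimal bound is of order $\log n/\sqrt n$, by the theorem of Komlós, Major and Tusnády (1975), abbreviated KMT. The KMT construction uses the ordering of the line. An interval, however, is a point in the plane, and inspection schedules can make its law singular. We show that the KMT rate holds nevertheless.

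Our contributions are the following.

1. **Optimal rate.** We replace the Donsker theorem of GKM by a finite-sample coupling with error $\log n/\sqrt n$, exponential tails and absolute constants. We also prove a matching lower bound.
2. **General principle.** The upper bound holds for every bounded monotone family of functions, on any Polish sample space. It follows from a coupling theorem whose only structural hypothesis is a bound on determinants.
3. **Statistical consequences.** The same rate holds for test statistics, for several processes jointly, and for resampled versions of the interval process.

### 1.1 Paper structure

Section 1.2 compares the results with earlier work. Section 2 states them and explains the intermediate steps. Section 3 discusses their limits. All proofs are in the appendices.

### 1.2 Related work

Nguyen et al. (2024) prove a Donsker theorem and an inequality of Dvoretzky–Kiefer–Wolfowitz type for bounded monotone families. These results cover the interval process, but they do not give a rate of Gaussian approximation.

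Rates are available from the general theory of strong approximation. For classes of Vapnik–Chervonenkis type under arbitrary laws, Berthet and Mason (2006) obtain powers of $n$ slower than $n^{-1/2}$. For bivariate data with a regular density and functions of bounded variation, Rio (1994) obtains $n^{-1/4}\sqrt{\log n}$. Cattaneo, Masini and Underwood (2026) give a recent account of this literature and further couplings.

The closest result is due to Cattaneo and Yu (2025). They reach $\log n/\sqrt n$ for bivariate data, assuming a regular density and uniformly Lipschitz functions. The functions of the interval process are discontinuous at points of the diagonal, and we assume nothing about the law. To our knowledge, the rate $\log n/\sqrt n$ was not known for the interval process or for general monotone families.

A separate line of work approximates the law of a supremum or the probabilities of rectangles (Chernozhukov, Chetverikov and Kato, 2014). It has recently been sharpened for general covariance matrices (Chernozhukov et al., 2026; Lopes and Masini, 2026). Our results couple the entire path.

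Several ideas in the proof come from elsewhere. Determinant conditions originate in discrepancy theory (Lovász, Spencer and Vesztergombi, 1986), and our Theorem 3 resembles the discrepancy bound of Jiang and Reis (2022). Lemma 1 combines a triangular determinant argument, as used for greedy algorithms by DeVore, Petrova and Wojtaszczyk (2013), with random sampling in the spirit of Cohen et al. (2015). Chatterjee (2012) derived strong approximations from integration by parts, and Ledoux, Nourdin and Peccati (2015) used it to control transport along an interpolation. Our velocity field is modelled on the paraproduct of Bony (1981). The lower bound adapts the classical argument based on short increments.

## 2 Gaussian approximation for interval-censored scores

### 2.1 Setup and notation

An event time $T$ with covariates $X$ is known to lie in $[L,U]$. As in GKM, an estimate $\hat F_1$ of its conditional distribution function is fitted on a separate sample and then held fixed. Put $\Lambda=\hat F_1(L,X)$, $\Upsilon=\hat F_1(U,X)$ and $\Phi=\hat F_1(T,X)$. We observe $n$ independent copies of $(\Lambda,\Upsilon)$, with law $P$ and empirical measure $P_n$.

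For $0\le l\le u\le1$, let
$$g_t(l,u)=1\{u\le t\}+1\{l\le t<u\}\frac{t-l}{u-l},\qquad \mathcal G=\{g_t:t\in[0,1]\}.$$
The interval distribution is $\mathbb I_n(t)=P_ng_t$, its mean is $G(t)=Pg_t$, and the interval process is $\sqrt n(\mathbb I_n-G)$. For scores built from the true, continuous conditional distribution function under noninformative censoring, $G$ is the distribution function of $\Phi$ (GKM, Corollary 1). We do not need these assumptions.

**Definition 1.** A *monotone family* is a collection $\{f_t:t\in[0,1]\}$ of Borel functions from a Polish space $\mathcal X$ to $[0,1]$ such that $t\mapsto f_t(\xi)$ is nondecreasing and right-continuous for every $\xi\in\mathcal X$.

The class $\mathcal G$ is a monotone family. For an i.i.d. sample $\xi_1,\dots,\xi_n$ from any law $P$ on $\mathcal X$, write $\mathbb H_n=\sqrt n(P_n-P)$. Let $\mathbb H_P$ be the centered Gaussian process with the same covariance.

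The letters $C,c$ denote positive absolute constants, which may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Two couplings with a common marginal can be *glued*, that is, realized on one probability space. We use this repeatedly.

### 2.2 Statistical theory: strong approximation of the interval process

#### 2.2.1 The universal rate

**Theorem 1 (Universal strong approximation).** *For every monotone family, every law $P$ and every $n\ge2$, the sample and a version of $\mathbb H_P$ with paths in $D[0,1]$ can be constructed on one probability space so that*
$$\mathbb P\left(\sup_{t\in[0,1]}|\mathbb H_nf_t-\mathbb H_Pf_t|>\frac{C(\log n+x)}{\sqrt n}\right)\le e^{-x}\qquad\text{for all }x\ge0. \tag{1}$$
*In particular, (1) holds for the interval process under every law of $(\Lambda,\Upsilon)$.*

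The case $\Lambda=\Upsilon$ is the KMT theorem. The next result shows that the rate is also optimal when no observation is exact. In its model, a uniform score is inspected at the points $1/k$.

**Theorem 2 (Optimality).** *Let $(\Lambda,\Upsilon)=(\frac1{k+1},\frac1k)$ with probability $\frac1{k(k+1)}$, for $k\ge1$. For every sequence of couplings,*
$$\mathbb P\left(\sup_t|\mathbb H_ng_t-\mathbb H_Pg_t|\ge\frac{\log n}{12\sqrt n}\right)\longrightarrow1.$$

#### 2.2.2 Classes with unit minors

Apart from a final discretization, the proof of Theorem 1 uses monotonicity only through the following property.

**Definition 2.** A class $\mathcal F$ has *unit minors* if $|\det(f_a(\xi_b))_{a,b\le k}|\le1$ for all $k\ge1$, all $f_1,\dots,f_k\in\mathcal F$ and all $\xi_1,\dots,\xi_k\in\mathcal X$.

**Proposition 1.** *A class of $[0,1]$-valued functions that is totally ordered pointwise has unit minors.*

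**Theorem 3.** *Let $\mathcal F$ be a finite class of Borel functions that contains the constant $1$ and has unit minors. For every $P$ and $n\ge2$ there is a coupling such that*
$$\mathbb E\exp\big(\theta\sqrt n\,|\mathbb H_nf-\mathbb H_Pf|\big)\le2\exp(C\theta^2\log n)\qquad\text{for all }f\in\mathcal F,\ 0\le\theta\le c.$$

The bound depends neither on the size of $\mathcal F$ nor on the eigenvalues of the covariance.

#### 2.2.3 Testing and bootstrapping

The first consequence applies, for example, to Kolmogorov–Smirnov statistics built from $\mathbb I_n$.

**Corollary 1.** *Let $\mathsf T$ be a measurable functional on $D[0,1]$ that is $1$-Lipschitz for the uniform norm. In the setting of Theorem 1, with $\varepsilon_n=C\log n/\sqrt n$, for all $z$,*
$$\mathbb P(\mathsf T(\mathbb H_P)\le z-\varepsilon_n)-\tfrac1n\le\mathbb P(\mathsf T(\mathbb H_n)\le z)\le\mathbb P(\mathsf T(\mathbb H_P)\le z+\varepsilon_n)+\tfrac1n.$$

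**Corollary 2.** *Inequality (1) holds over the union of $d$ monotone families, with $Cd$ in place of $C$.*

Thus the interval process can be approximated jointly with the empirical processes of $\Lambda$, $\Phi$ and $\Upsilon$. Likewise, the marginal empirical processes of a random vector admit a joint KMT approximation, whatever their copula.

There are two natural ways to resample. One draws whole intervals from $P_n$. The other, used by `uncervals`, draws $n$ scores from $\mathbb I_n$. Let $\mathbb I_n^*$ be the empirical distribution function of these scores.

**Corollary 3.** *(i) Given any data, the bootstrap process of resampled intervals can be coupled, with the bound (1), to*
$$t\mapsto n^{-1/2}\sum_{i=1}^nZ_i\{g_t(\Lambda_i,\Upsilon_i)-\mathbb I_n(t)\},\qquad Z_i\text{ i.i.d. }N(0,1).$$
*(ii) The process $\sqrt n(\mathbb I_n^*-G)$ can be coupled, with the bound (1), to $t\mapsto\mathbb H_Pg_t+\mathbb B(\mathbb I_n(t))$. Here $\mathbb B$ is a Brownian bridge independent of the pair formed by the sample and $\mathbb H_P$.*

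**Remark 1.** The conditional limit of $\sqrt n(\mathbb I_n^*-\mathbb I_n)$ is $\mathbb B\circ G$. In general this differs from $\mathbb H_P$, the limit stated in Corollary 3 of GKM. For instance, if $(\Lambda,\Upsilon)=(0,1)$ almost surely, then $\mathbb H_P=0$ while the resampled scores are uniform.

### 2.3 Technical considerations

Theorem 3 is first proved for Poisson samples on a finite space. Let $\mathcal X=\{1,\dots,m\}$ carry weights $w_i>0$ with sum $\lambda\ge1$. Let $\mathcal F$ be a finite class with unit minors, so that $|f|\le1$ for $f\in\mathcal F$. Let $J$ be the least positive integer with $4^J\ge\lambda$. With $e_i$ the standard basis of $\mathbb R^m$, put
$$d_i=e_i/\sqrt{w_i},\qquad \hat f=(\sqrt{w_i}f(i))_{i\le m},\qquad\text{so that }\langle d_i,\hat f\rangle=f(i).$$

An observation at $i$ contributes the jump $d_i$. We want to replace it by a shorter vector that has nearly the same effect on $\mathcal F$. For a list $q=(q_1,\dots,q_m)$ of vectors in $\mathbb R^m$, let $Q$ be the matrix with rows $\sqrt{w_i}q_i^\top$, and define the residual $R^qf(i)=f(i)-\langle q_i,\hat f\rangle$. Set $K=32$ and
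$$\mathcal K_r=\big\{q:\ \|Q\|_{\rm HS}^2+r\|Q\|^2\le21K^2r,\ \ |R^qf(i)|\le K\text{ for all }i,f\big\}.$$
This set is compact and convex.

**Lemma 1 (One scale).** *For every $r\ge1$ and every probability vector $\mu$ on $\mathcal F$, some $q\in\mathcal K_r$ satisfies $\sum_f\mu_f(R^qf(i))^2\le K^2/r$ for all $i$.*

Now take lists $q^j=(q_{ij})_{i\le m}\in\mathcal K_{4^j}$ for $1\le j\le J$, and set $q^0=q^{J+1}=0$. Denote their matrices and residuals by $Q_j$ and $R_j$. For $0\le k\le J+1$ define
$$\rho_{ik}=\frac{4^k}\lambda+\sum_{j\le k}2^{k-j}|q_{ij}|^2+\sum_{j,l\le k}2^{k-\min(j,l)}|Q_jq_{il}|^2. \tag{2}$$
Note that $\rho_{i,k+1}\ge2\rho_{ik}$.

**Lemma 2 (All scales).** *The lists can be chosen so that*
$$\sum_iw_i\rho_{i,k+1}(R_kf(i))^2\le C\qquad\text{for all }f\in\mathcal F,\ 0\le k\le J. \tag{3}$$

Let $\Gamma_u$ denote a $N(0,uI_m)$ vector. Let $\Pi_v=\sum_i(N_i-vw_i)d_i$, where the $N_i$ are independent Poisson variables with means $vw_i$. In an expression such as $\Gamma_u+\Pi_v$, the summands are independent.

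Write $Y\in\mathcal E(B)$ if $\mathbb Ee^{\theta Y}\le e^{C\theta^2B}$ for $|\theta|\le c$. By Hölder's inequality, a bounded number of such variables can be added, and their parameters $B$ add.

**Proposition 2 (One step).** *Let $0<u\le1$ and $0<v\le8u$.*

*(a) There is a coupling of $\Gamma_u+\Pi_{2v}$ and $\Gamma_{u+(2-2^{2/3})v}+2^{1/3}\Pi_v$ whose difference $E$ satisfies $\langle E,\hat f\rangle\in\mathcal E(B_u(f))$ for all $f\in\mathcal F$. The numbers $B_u(f)$ satisfy $\sum_kB_{u_k}(f)\le CJ$ for every finite sequence $u_k=2^ku_0$ in $(0,1]$.*

*(b) There is a coupling of $\Gamma_u+2^{1/3}\Pi_v$ and $\Gamma_{u+2^{2/3}v}$ whose difference satisfies $\langle E,\hat f\rangle\in\mathcal E(J)$ for all $f\in\mathcal F$.*

Part (a) uses a small Gaussian component to create a larger one. It preserves third cumulants, and this is why the costs of all its repetitions sum to $CJ$. Part (b) then removes the skewness in one step.

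**Proposition 3 (Poisson samples).** *There is a coupling such that $\langle\Pi_1-\Gamma_1,\hat f\rangle\in\mathcal E(J)$ for all $f\in\mathcal F$.*

## 3 Discussion

Theorems 1 and 2 determine the worst-case accuracy of the Gaussian approximation to the interval process, up to an absolute constant. The constant does not depend on $P$, so the bound remains valid when $\hat F_1$ or the inspection scheme changes with $n$.

The results describe fluctuations around $G=Pg_t$. They do not remove the bias caused by a misspecified $\hat F_1$. The coupling is obtained by an existence argument, separately for each $n$, and we have not computed its constant. We also leave open the optimal coupling rate between the multiplier process in Corollary 3(i) and $\mathbb H_P$.

## A Proof of Theorem 1

Write $G(t)=Pf_t$. Monotonicity gives
$$\operatorname{Var}(\mathbb H_Pf_t-\mathbb H_Pf_s)\le|G(t)-G(s)|.$$
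By Dudley's entropy theorem, $\mathbb H_P$ has a version that is uniformly continuous for the pseudometric $|G(t)-G(s)|$. Its paths lie in $D[0,1]$.

Choose $0=t_0<\dots<t_p=1$ with $p\le n+1$ and $G(t_k-)-G(t_{k-1})\le1/n$. By Proposition 1, Theorem 3 applies to $\{f_{t_0},\dots,f_{t_p},1\}$. Extend the resulting coupling to the whole Gaussian process by gluing.

For $t\in[t_{k-1},t_k)$,
$$\sqrt n\,|\mathbb H_nf_t-\mathbb H_nf_{t_{k-1}}|\le1+Y_k,\qquad Y_k=\sum_{i\le n}(f_{t_k-}-f_{t_{k-1}})(\xi_i).$$
The summands of $Y_k$ are independent and lie in $[0,1]$, and $\mathbb EY_k\le1$. Hence $\mathbb Ee^{Y_k}\le e^{e-1}$.

Let $O_k$ be the supremum of $\sqrt n\,|\mathbb H_Pf_t-\mathbb H_Pf_{t_{k-1}}|$ over the same range. The Sudakov–Fernique comparison with Brownian motion on $[0,1]$ gives $\mathbb EO_k\le C$. All variances in this supremum are at most $1$, so Gaussian concentration gives $\mathbb Ee^{O_k}\le C$.

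The variable $D=\sqrt n\sup_t|\mathbb H_nf_t-\mathbb H_Pf_t|$ is at most
$$\max_k\sqrt n\,|\mathbb H_nf_{t_k}-\mathbb H_Pf_{t_k}|+\max_k(1+Y_k)+\max_kO_k.$$
Each maximum has at most $n+2$ terms. Hölder's inequality therefore gives $\mathbb Ee^{cD}\le n^C$, and Markov's inequality gives (1). ∎

## B Proof of Theorem 2

Put $p_k=1/(k(k+1))$ and $h_k=g_{1/k}-g_{1/(k+1)}$. Under $P$, the function $h_k$ is the indicator of the $k$th interval. Thus $\sqrt n\,\mathbb H_nh_k\ge-np_k$ always. The sequence $(\mathbb H_Ph_k)_k$ has the law of $(\sqrt{p_k}Z_k-p_kZ_*)_k$, where the $Z_k$ are i.i.d. standard normal and $Z_*=\sum_k\sqrt{p_k}Z_k$.

There are $n^{1/2-o(1)}$ indices with $y_k:=np_k/\log n\in[1/16,1/4]$. With probability tending to one, one of them has $Z_k\le-0.95\sqrt{\log n}$. On this range, $0.95\sqrt{y_k}-y_k\ge0.175$, and $\sqrt n\,p_k|Z_*|\to0$ uniformly.

So, with probability tending to one, some $k$ satisfies
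$$\sqrt n\,\mathbb H_Ph_k\le-np_k-\tfrac16\log n.$$
This event depends only on $\mathbb H_P$. On it, the two processes differ by at least $\log n/(12\sqrt n)$ at one of the points $1/k$ and $1/(k+1)$. ∎

## C Proofs of Proposition 1 and Theorem 3

**Proposition 1.** Order the functions so that $f_1\le\dots\le f_k$. Replacing them by $f_1,f_2-f_1,\dots,f_k-f_{k-1}$ does not change the determinant. Each column now has nonnegative entries with sum at most $1$. Hadamard's inequality finishes the proof. ∎

**Theorem 3.** Suppose first that $P$ has finite support. Apply Proposition 3 with $w_i=nP\{i\}/2$, so that $\lambda=n/2$ and $J\le C\log n$. List the Poisson points in uniformly random order as $\xi_1,\dots,\xi_\nu$. Given $\nu$, they are i.i.d. with law $P$. Put
$$S(f)=\sum_{l\le\nu}(f(\xi_l)-Pf),\qquad Z(f)=\langle\Gamma_1,\hat f-(Pf)\hat1\rangle,\qquad Z_0=\langle\Gamma_1,\hat1\rangle.$$
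Then $Z$ has the law of $\sqrt\lambda\,\mathbb H_P$ and is independent of $Z_0$. We have $S(f)=\langle\Pi_1,\hat f-(Pf)\hat1\rangle$ and $\nu-\lambda=\langle\Pi_1,\hat1\rangle$. Hence both $S(f)-Z(f)$ and $\nu-\lambda-Z_0$ belong to $\mathcal E(J)$.

We construct a second sample whose size fluctuates in the opposite direction. Each of the following draws uses fresh randomness.

1. Draw $\nu'$ from the conditional law of $\nu$ given $Z_0=z$, evaluated at $z=-Z_0$.
2. Draw $(\xi'_1,\dots,\xi'_{\nu'},Z')$ from the conditional law of $(\xi_1,\dots,\xi_\nu,Z)$ given $\nu=k$, evaluated at $k=\nu'$.
3. Extend $(\xi'_l)$ to an infinite sequence by independent draws from $P$.

The pair $(\nu',-Z_0)$ has the law of $(\nu,Z_0)$, so $\nu+\nu'-n\in\mathcal E(J)$. If $S'$ is the centered sum of the first $\nu'$ new points, then $(S',Z')$ has the law of $(S,Z)$. The vector $Z'$ depends only on $Z_0$ and fresh randomness, so it is independent of $Z$. We may therefore take $\mathbb H_P=(Z+Z')/\sqrt n$.

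Given the first sample and $\nu'$, the sequence $(\xi'_l)$ is i.i.d. with law $P$. Hence the concatenation $\xi_1,\dots,\xi_\nu,\xi'_1,\xi'_2,\dots$ is i.i.d. with law $P$. Form $\mathbb H_n$ from its first $n$ terms. Then
$$\sqrt n\,|\mathbb H_nf-\mathbb H_Pf|\le|S(f)-Z(f)|+|S'(f)-Z'(f)|+2|\nu+\nu'-n|.$$
Hölder's inequality and $e^{|y|}\le e^y+e^{-y}$ give the claim.

For general $P$, choose finitely supported laws under which the bounded vector $(f(\xi))_{f\in\mathcal F}$ converges in distribution to its law under $P$. The corresponding couplings of $(\mathbb H_n,\mathbb H_P)$ are tight. Any weak limit has the required marginals, and it satisfies the bound by lower semicontinuity. The sample is recovered by gluing. ∎

## D Proofs of Corollaries 1–3

Corollary 1 follows from (1) with $x=\log n$.

For Corollary 2, let $f^{(1)},\dots,f^{(d)}$ be the families. Define $f_1=1$ and
$$f_t=\frac1d\Big(k-1+f^{(k)}_{\min\{1,\,2(dt-k+1)\}}\Big),\qquad t\in\Big[\frac{k-1}d,\frac kd\Big).$$
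This is one monotone family. Apply Theorem 1 and multiply by $d$. Additive constants do not affect the centered processes.

Corollary 3(i) is Theorem 1 for the law $P_n$. For (ii), generate the scores by applying the quantile function of $\mathbb I_n$ to an independent uniform sample with empirical process $\mathbb U_n$. Then
$$\sqrt n(\mathbb I_n^*-G)=\sqrt n(\mathbb I_n-G)+\mathbb U_n\circ\mathbb I_n.$$
Apply Theorem 1 independently to the interval sample and to the uniform sample. ∎

## E Proof of Lemma 1

**Step 1: duality.** Let $\mathcal Q_i$ be the set of $z\in\mathbb R^m$ with
$$\max_f|f(i)-\langle z,\hat f\rangle|\le K,\qquad r\sum_f\mu_f(f(i)-\langle z,\hat f\rangle)^2\le K^2.$$
It is closed and convex, and it contains $d_i$. By the minimax theorem,
$$\min_{q\in\prod_i\mathcal Q_i}\big(\|Q\|_{\rm HS}^2+r\|Q\|^2\big)=\max_{H\succeq0,\ \operatorname{tr}H=r}\ \sum_iw_i\min_{z\in\mathcal Q_i}z^\top(I+H)z.$$
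The minima are attained by coercivity. Fix $H$ and write the $i$th inner minimum as $7K^2\tau_i$. It suffices to show that $\sum_iw_i\tau_i\le3r$.

Put $h_i=H^{1/2}d_i$, so that $\sum_iw_i|h_i|^2=r$. Let $\mathcal B=\{i:\tau_i>|h_i|^2\}$. The indices outside $\mathcal B$ contribute at most $r$. For $i\in\mathcal B$, the choice $z=d_i$ gives $7K^2\tau_i\le1/w_i+\tau_i$, and so $w_i\tau_i\le1$.

**Step 2: random sampling.** Order $\mathcal B$ so that $\tau_i$ is nondecreasing. Form a random set $S$ by including each $i\in\mathcal B$ independently with probability $w_i\tau_i$. Put $y_l=(\sqrt{r\mu_f}\,f(l))_{f\in\mathcal F}$. For $i\in\mathcal B$ define a norm on $\mathbb R^m$ by
$$\|p\|_{(i)}=\max\Big\{\max_f\Big|\sum_lp_lf(l)\Big|,\ \Big|\sum_lp_ly_l\Big|,\ |p|,\ \tau_i^{-1/2}\Big|\sum_lp_lh_l\Big|\Big\}.$$
Call $i$ *covered* if $\|e_i-p\|_{(i)}\le K$ for some $p$ supported on the elements of $S$ that precede $i$. This event, denoted $\mathcal C_i$, is independent of $\{i\in S\}$.

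We claim that $\mathbb P(\mathcal C_i)<1/2$. Suppose not. Choose such a $p$ on $\mathcal C_i$, noting that $|p|\le K$ because $p_i=0$. Put $\bar p=\mathbb E[p\mid\mathcal C_i]$ and $z=\sum_l\bar p_ld_l$. By convexity, $\|e_i-\bar p\|_{(i)}\le K$. Hence $z\in\mathcal Q_i$ and
$$|H^{1/2}z|\le|h_i|+K\sqrt{\tau_i}\le2K\sqrt{\tau_i}.$$
For $l$ preceding $i$ we have $\mathbb P(l\in S\mid\mathcal C_i)\le2w_l\tau_i$. By Cauchy–Schwarz,
$$|z|^2=\sum_l\frac{\bar p_l^2}{w_l}\le2\tau_i\sum_l\mathbb E[p_l^2\mid\mathcal C_i]\le2K^2\tau_i.$$
So $z^\top(I+H)z\le6K^2\tau_i$. Since $\tau_i>0$, this contradicts the definition of $\tau_i$.

The expected number of uncovered elements of $S$ is therefore at least $\frac12\sum_{i\in\mathcal B}w_i\tau_i$. It remains to show that there are never more than $r$ of them.

**Step 3: a determinant.** Relabel the uncovered elements of $S$ as $1,\dots,k$, in order. For each $a\le k$, the $\|\cdot\|_{(a)}$-distance from $e_a$ to the span of $e_1,\dots,e_{a-1}$ exceeds $K$. By the Hahn–Banach theorem, there are vectors with $\|\alpha_a\|_1,|\beta_a|,|\gamma_a|,|\delta_a|\le1$ such that
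$$\sum_f\alpha_a(f)f(b)+\langle\beta_a,y_b\rangle+\langle\gamma_a,e_b\rangle+\tau_a^{-1/2}\langle\delta_a,h_b\rangle \tag{4}$$
vanishes for $b<a$ and exceeds $K$ for $b=a$.

Let $\eta_a=\tau_a^{-1/2}1_{[0,\tau_a]}$, a unit vector of $L^2(\mathbb R)$. For $b\le a$ we have $\langle\eta_a,\eta_b\rangle=\sqrt{\tau_b/\tau_a}$. Replace the last term of (4) by
$$\big\langle\delta_a\otimes\eta_a,\ \tau_b^{-1/2}h_b\otimes\eta_b\big\rangle.$$
This changes nothing for $b\le a$. The resulting $k\times k$ matrix is thus triangular, with determinant at least $K^k$. It is a sum of four matrices, whose minors we now bound.

The minors of the first matrix are at most $1$ in absolute value, by multilinearity in the $\alpha_a$ and Definition 2. For the other three, use
$$|\det(\langle x_a,x'_b\rangle)|\le\prod_a|x_a|\cdot\det(\langle x'_a,x'_b\rangle)^{1/2}.$$
The third and fourth matrices consist of inner products of vectors of norm at most $1$, so their minors are at most $1$. For any $p$ of the vectors $y_b$, the Cauchy–Binet formula and Definition 2 bound the Gram determinant by
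$$r^p\sum_{\mathcal A\subset\mathcal F,\,|\mathcal A|=p}\ \prod_{f\in\mathcal A}\mu_f\le\frac{r^p}{p!}\le e^r.$$
So the minors of the second matrix are at most $e^{r/2}$.

Expand the determinant of the sum by assigning each row and each column to one of the four matrices. This gives at most $16^k$ terms, each a signed product of four minors. Therefore $32^k\le16^ke^{r/2}$, and so $k\le r$. ∎

## F Proof of Lemma 2

Let $\mathcal K=\prod_{j=1}^J\mathcal K_{4^j}$. For every $\mathbf q\in\mathcal K$ we have $\|Q_j\|\le C$ and $\|Q_j\|_{\rm HS}^2\le C4^j$. Hence
$$\sum_iw_i|Q_jq_{il}|^2=\|Q_jQ_l^\top\|_{\rm HS}^2\le C4^{\min(j,l)}.$$
Summing in (2) gives $\sum_iw_i\rho_{ik}(\mathbf q)\le C_14^k$ for an absolute constant $C_1$. This proves (3) for $k=0$.

Let $\mathcal T(\mathbf q)$ be the set of $\mathbf q'\in\mathcal K$ whose residuals $R'_k$ satisfy
$$\sum_iw_i\rho_{i,k+1}(\mathbf q)\,(R'_kf(i))^2\le4C_1K^2\qquad\text{for all }f\in\mathcal F,\ 1\le k\le J.$$
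The correspondence $\mathcal T$ has convex values and a closed graph.

Its values are also nonempty. Fix $k$. For every $\mu$, Lemma 1 gives an element of $\mathcal K_{4^k}$ for which the inequality holds after averaging over $f$ with weights $\mu$. The left side is convex and continuous on the compact convex set $\mathcal K_{4^k}$. By the minimax theorem, one element works for all $f$.

Kakutani's fixed point theorem now gives $\mathbf q\in\mathcal T(\mathbf q)$, which proves (3). ∎

## G Proof of Proposition 2

Fix the lists from Lemma 2. We first record an almost orthogonality property of the scales.

For $f\in\mathcal F$ and $1\le j\le J$, let $\Delta_j$ be the diagonal matrix with entries
$$\Delta_{ij}=\langle q_{ij}-q_{i,j-1},\hat f\rangle=R_{j-1}f(i)-R_jf(i).$$
By the definition of $\mathcal K_r$ and (3),
$$|\Delta_{ij}|\le2K,\qquad\sum_iw_i\rho_{ij}\Delta_{ij}^2\le C. \tag{5}$$
For $a\in[0,1]$ put $\bar q_{ij}=(1-a)q_{i,j-1}+aq_{ij}$ and $\bar Q_j=(1-a)Q_{j-1}+aQ_j$. Then $|\bar q_{ij}|^2\le\rho_{ij}$ and $\|\bar Q_j\|\le C$.

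Let $M_{jk}$ be the entrywise maximum of the absolute values of the four matrices $Q_{j'}Q_{k'}^\top$, where $j'\in\{j-1,j\}$ and $k'\in\{k-1,k\}$. For every $a$, it dominates the absolute values of the entries of $\bar Q_j\bar Q_k^\top$.

**Lemma 3.** *For $j\le k$,*
$$\|\Delta_k\bar Q_j\|_{\rm HS}^2\le C2^{j-k},\qquad\|M_{jk}\Delta_k\|_{\rm HS}^2\le C2^{j-k},\qquad\|\Delta_jM_{jk}\|_{\rm HS}^2\le C. \tag{6}$$
*If $d\ge0$ is an integer and the diagonal matrices $D_j$ satisfy $|D_j|\le\min(|\Delta_j|,|\Delta_{j+d}|)$ entrywise, then*
$$\Big\|\sum_{j=1}^{J-d}\bar Q_j^\top D_j\bar Q_j\Big\|\le C2^{-d/4}. \tag{7}$$

*Proof.* The first quantity in (6) equals $\sum_iw_i\Delta_{ik}^2|\bar q_{ij}|^2$. The second is at most $\sum_{j',k'}\sum_iw_i\Delta_{ik}^2|Q_{j'}q_{ik'}|^2$. By (2), both $|\bar q_{ij}|^2$ and $|Q_{j'}q_{ik'}|^2$ are at most $2^{j-k}\rho_{ik}$, so (5) applies. The third quantity is at most $\sum_{j',k'}\|\Delta_jQ_{j'}\|_{\rm HS}^2\|Q_{k'}\|^2\le C$.

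Put $H_j=\bar Q_j^\top D_j\bar Q_j$. By (6), $\|H_j\|\le C2^{-d/2}$. For $j\le k$ we also have
$$\|H_jH_k\|\le C\|\bar Q_j\bar Q_k^\top D_k\|_{\rm HS}\le C2^{-(k-j)/2}.$$
The geometric mean of the two resulting bounds gives $\|H_jH_k\|\le C2^{-d/2}2^{-|k-j|/4}$. For symmetric matrices, the Cotlar–Stein lemma (Stein, 1993, Chapter VII) states that $\|\sum_jH_j\|\le\max_j\sum_k\|H_jH_k\|^{1/2}$. This proves (7). ∎

We also use three inequalities for a standard Gaussian vector $\gamma$. If $F$ is smooth and $\mathbb EF(\gamma)=0$, the Poincaré and Maurey–Pisier inequalities (Pisier, 1986) give
$$\mathbb EF(\gamma)^2\le\mathbb E|\nabla F(\gamma)|^2,\qquad\mathbb Ee^{F(\gamma)}\le\mathbb Ee^{2|\nabla F(\gamma)|^2}. \tag{8}$$
The transport inequality of Talagrand (1996), in the dual form of Bobkov and Götze (1999), states that for integrable $\varphi$,
$$F(x)\le\varphi(x')+\tfrac12|x-x'|^2\ \text{ for all }x,x'\quad\Longrightarrow\quad\mathbb Ee^{F(\gamma)}\le e^{\mathbb E\varphi(\gamma)}. \tag{9}$$

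**Step 1: interpolation and truncation.** For $s\in[0,1]$ define jump sizes $(\sigma_1(s),\sigma_2(s))$ by
$$\text{(a)}\quad\big((2-(1-s)^3)^{1/3},\ 1-s\big),\qquad\qquad\text{(b)}\quad\big(2^{1/3}(1-s),\ 0\big).$$
They and their derivatives $\dot\sigma_\alpha$ are bounded. Put $\tau(s)=\sum_{\alpha=1}^2(\sigma_\alpha(0)^2-\sigma_\alpha(s)^2)$. This is nonnegative, by the power mean inequality in case (a).

Let $\tilde N_{i\alpha}$ be centered Poisson variables with variance $vw_i$, and let $\gamma,\gamma'$ be standard Gaussian vectors in $\mathbb R^m$, all independent. Set
$$\zeta_i(s)=\sum_\alpha\sigma_\alpha(s)\tilde N_{i\alpha}+\sqrt{\tau(s)vw_i}\,\gamma'_i.$$
At $s=0$ and $s=1$, the vector $\tilde X_s=\sqrt u\,\gamma+\sum_i\zeta_i(s)d_i$ has the two laws to be coupled.

Put $\ell_{ij}=\rho_{ij}/u$. Call a pair $(i,j)$ with $1\le j\le J$ *active* if $\ell_{ij}\le1/16$. For each $i$, the active indices form an initial segment $1,\dots,j(i)$, with $j(i)=0$ if there are none. Since $\rho_{iJ}\ge1$, we always have $\ell_{i,j(i)+1}>1/16$. Define
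$$X_s=\sqrt u\,\gamma+\sum_i\zeta_i(s)\,q_{i,j(i)}.$$
Then $\langle\tilde X_s-X_s,\hat f\rangle=\sum_i\zeta_i(s)R_{j(i)}f(i)$. The summands are independent and the coefficients are bounded by $K$. So this variable belongs to $\mathcal E(B^{(1)})$, where
$$B^{(1)}=u\sum_iw_i(R_{j(i)}f(i))^2.$$
By gluing, it remains to couple $X_0$ and $X_1$.

**Step 2: a velocity field.** We have $\log\mathbb Ee^{b\zeta_i(s)}=vw_i\,\omega_s(b)$, where
$$\partial_s\omega_s(b)=\sum_\alpha\dot\sigma_\alpha b\,(e^{\sigma_\alpha b}-1-\sigma_\alpha b)=A_s(b)+\Theta(b)\sum_\alpha\dot\sigma_\alpha(e^{\sigma_\alpha b}-1), \tag{10}$$
$$A_s(b)=\sum_\alpha\dot\sigma_\alpha b\,\big[(e^{\sigma_\alpha b}-1)e^{-b^2}-\sigma_\alpha b\big],\qquad\Theta(b)=b(1-e^{-b^2}).$$
These functions are entire, and $\Theta(0)=A_s(0)=A_s'(0)=A_s''(0)=0$. Moreover $A_s'''(0)=\partial_s(\sigma_1^3+\sigma_2^3)$, which vanishes in case (a). For $b=x+\mathrm iy$, direct inspection gives
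$$|A_s'(b)|\le C(1+|x|)e^{2y^2},\qquad|A_s^{(p)}(b)|\le Ce^{2y^2}\ \ (p=2,3,4),\qquad|\Theta'(b)|\le C\min(1,|b|^2)e^{2y^2}.$$

For any of these derivatives $F$ and $0\le\ell\le1/16$, put $F^{[\ell]}(x)=\mathbb EF(x+\mathrm i\sqrt\ell Z)$ with $Z\sim N(0,1)$. This function is real, and the operation commutes with differentiation. The mean value property of entire functions gives
$$\mathbb EF^{[\ell]}(Y)=F(b)\qquad\text{if }Y\sim N(b,\ell). \tag{11}$$

Let $a$ be uniform on $[0,1]$, independent of everything else. For an active pair, put $y_{ij}(\gamma)=\langle\bar q_{ij},\gamma\rangle/\sqrt u$. Given $a$, its variance is $\ell=|\bar q_{ij}|^2/u\le\ell_{ij}$. With this $\ell$, set $\psi_{ij}=(A_s')^{[\ell]}$ and $\chi_{ij}=(\Theta')^{[\ell]}$. The bounds above yield
$$|\psi_{ij}''|+|\psi_{ij}'''|\le C,\qquad|\chi_{ij}(x)|\le C\min(1,x^2+\ell_{ij}). \tag{12}$$
Define
$$V_s=\sum_{(i,j)\text{ active}}(q_{ij}-q_{i,j-1})\Big[vw_i\psi_{ij}(y_{ij})+\chi_{ij}(y_{ij})\sum_\alpha\dot\sigma_\alpha\tilde N_{i\alpha}\Big].$$
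We claim that
$$\partial_s\mathbb Ee^{\langle z,X_s\rangle}=\mathbb E\big[\langle z,V_s\rangle e^{\langle z,X_s\rangle}\big],\qquad z\in\mathbb R^m. \tag{13}$$

To see this, tilt the probability measure by $e^{\langle z,X_s\rangle}$ and put $b_i=\langle z,q_{i,j(i)}\rangle$. Independence is preserved. Given $a$, the variable $y_{ij}$ acquires the mean $\langle z,\bar q_{ij}\rangle$ and keeps its variance. The variable $\tilde N_{i\alpha}$ acquires the mean $vw_i(e^{\sigma_\alpha b_i}-1)$. For $F=A_s$ and $F=\Theta$, telescoping gives
$$\sum_{j\le j(i)}\int_0^1\langle z,q_{ij}-q_{i,j-1}\rangle\,F'(\langle z,\bar q_{ij}\rangle)\,da=F(b_i).$$
By (11) and (10), the tilted mean of $\langle z,V_s\rangle$ is therefore $\sum_ivw_i\,\partial_s\omega_s(b_i)$. This proves (13).

After integration in $s$, both sides of (13) are entire in $z$. The identity thus holds for imaginary $z$. Fourier inversion gives $\partial_s\mathbb E\phi(X_s)=\mathbb E\langle\nabla\phi(X_s),V_s\rangle$ for smooth compactly supported $\phi$. In other words, the laws of $X_s$ solve the continuity equation with velocity $\beta_s(x)=\mathbb E[V_s\mid X_s=x]$. They are weakly continuous in $s$, and $\int_0^1\mathbb E|\beta_s(X_s)|^2ds<\infty$.

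Under these conditions, the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) provides a random absolutely continuous curve $Y$ with $Y_s\sim X_s$ for every $s$ and $\dot Y_s=\beta_s(Y_s)$ almost everywhere. The coupling $(Y_0,Y_1)$ does not depend on $f$. By Jensen's inequality,
$$\mathbb Ee^{\theta\langle Y_1-Y_0,\hat f\rangle}\le\sup_{s,a}\mathbb E\big[e^{\theta\langle V_s,\hat f\rangle}\mid a\big]. \tag{14}$$

Fix $s$ and $a$. Write $\langle V_s,\hat f\rangle=W_1(\gamma)+W_2$, where
$$W_1=v\sum_{\text{active}}w_i\Delta_{ij}\psi_{ij}(y_{ij}),\qquad W_2=\sum_{i,\alpha}\dot\sigma_\alpha\tilde N_{i\alpha}\sum_{j\le j(i)}\Delta_{ij}\chi_{ij}(y_{ij}).$$

**Step 3: the Gaussian term.** By (11), $\mathbb EW_1=0$ and $\mathbb E\nabla W_1=0$. The Hessian is
$$\nabla^2W_1=\frac vu\sum_j\bar Q_j^\top D_j\bar Q_j,$$
where $(D_j)_{ii}=\Delta_{ij}\psi_{ij}''(y_{ij})$ for active pairs and $0$ otherwise. By (12) and (7) with $d=0$, we have $\|\nabla^2W_1\|\le C$ everywhere.

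For active pairs put $\eta_{ij}=\sqrt{\ell_{ij}}$ in case (a) and $\eta_{ij}=1$ in case (b). Put $\eta_{ij}=0$ for inactive pairs. By (11) and (12), the variable $\psi_{ij}''(y_{ij})$ has mean $A_s'''(0)$ and variance at most $C\ell_{ij}$. Its $L^2$ norm is thus at most $C\eta_{ij}$.

Apply the Poincaré inequality to each coordinate of $\nabla W_1$, and expand the squared Hilbert–Schmidt norm as a trace. This gives
$$\mathbb E|\nabla W_1|^2\le\mathbb E\|\nabla^2W_1\|_{\rm HS}^2\le CB^{(2)},\qquad B^{(2)}=\sum_{j,k}\sum_{i,i'}\eta_{ij}\eta_{i'k}|\Delta_{ij}||\Delta_{i'k}|(M_{jk})_{ii'}^2.$$
For $|\theta|\le c$, the Hessian bound implies
$$2\theta^2|\nabla W_1(x)|^2\le4\theta^2|\nabla W_1(x')|^2+\tfrac12|x-x'|^2.$$
So (8) and (9) show that $W_1\in\mathcal E(B^{(2)})$.

**Step 4: the Poisson term.** Put $\Psi(y)=e^y-1-y$ and $\epsilon_{ij}(x)=\min(1,y_{ij}(x)^2+\ell_{ij})$. By (12), $\log\mathbb E[e^{\theta W_2}\mid\gamma]\le F(\gamma)$, where
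$$F(x)=2v\sum_iw_i\,\Psi\Big(C|\theta|\sum_{j\le j(i)}|\Delta_{ij}|\,\epsilon_{ij}(x)\Big).$$

For numbers $0\le b_j\le2K$ and $0\le\vartheta\le c$, we have
$$\Psi\Big(\vartheta\sum_jb_j\Big)\le\vartheta^2\sum_{j\le k}b_jb_k\,e^{\vartheta(b_j+\dots+b_k)}\le2\vartheta^2\sum_{j\le k}2^{(k-j)/8}b_jb_k. \tag{15}$$
Indeed, singling out a smallest and a largest index in each monomial gives, for $p\ge2$,
$$\Big(\sum_jb_j\Big)^p\le p(p-1)\sum_{j\le k}b_jb_k(b_j+\dots+b_k)^{p-2}.$$
Multiplying by $\vartheta^p/p!$ and summing over $p$ proves (15).

For $h=x-x'$ we have $\epsilon_{ij}(x)\le2\epsilon_{ij}(x')+2\min(1,y_{ij}(h)^2)$. Separate these two contributions by the convexity of $\Psi$, and apply (15) to each. For $|\theta|\le c$ this gives
$$F(x)\le\varphi(x')+C\theta^2u\sum_iw_i\sum_{j\le k\le j(i)}2^{(k-j)/8}|\Delta_{ij}||\Delta_{ik}|\,y_{ij}(h)^2,$$
$$\varphi(x')=C\theta^2u\sum_iw_i\sum_{j\le k\le j(i)}2^{(k-j)/8}|\Delta_{ij}||\Delta_{ik}|\,\epsilon_{ij}(x')\epsilon_{ik}(x').$$
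By (7), the term containing $h$ is at most
$$C\theta^2\sum_{d\ge0}2^{d/8}\,h^\top\Big(\sum_j\bar Q_j^\top|\Delta_j||\Delta_{j+d}|\bar Q_j\Big)h\le C\theta^2|h|^2\le\tfrac12|h|^2.$$
So (9) applies, and it remains to bound $\mathbb E\varphi(\gamma)$.

We have $\mathbb E\epsilon_{ij}\epsilon_{ik}\le C\ell_{ij}\ell_{ik}$. For $j\le k\le j(i)$ we also have $\ell_{ij}\le2^{j-k}$ and $\ell_{ik}\le1$. Therefore
$$2^{(k-j)/8}\ell_{ij}\ell_{ik}\le2^{-(k-j)/8}(\ell_{ij}\ell_{ik})^{3/4}.$$
The arithmetic–geometric mean inequality now gives $\mathbb E\varphi(\gamma)\le C\theta^2B^{(3)}$, where
$$B^{(3)}=u\sum_{\text{active}}w_i\Delta_{ij}^2\ell_{ij}^{3/2}=\sum_{\text{active}}w_i\rho_{ij}\Delta_{ij}^2\sqrt{\ell_{ij}}.$$
Hence $W_2\in\mathcal E(B^{(3)})$.

**Step 5: summing the costs.** The quantities $B^{(1)},B^{(2)},B^{(3)}$ do not depend on $s$ or $a$. By (14) and Step 1, the total error belongs to $\mathcal E(B_u(f))$, with $B_u(f)=B^{(1)}+B^{(2)}+B^{(3)}$.

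In case (a), let $u$ run through the values $u_k=2^ku_0$.

- The equality $j(i)=j$ forces $u<16\rho_{i,j+1}$. These values of $u$ sum to at most $32\rho_{i,j+1}$. So $\sum_uB^{(1)}\le CJ$ by (3).
- For a fixed pair $(i,j)$, the active values of $\ell_{ij}$ form a geometric sequence of ratio $1/2$, bounded by $1/16$. So $\sum_uB^{(3)}\le CJ$ by (5).
- For the same reason, Cauchy–Schwarz gives $\sum_u\eta_{ij}\eta_{i'k}\le C$. By (6) and $M_{kj}=M_{jk}^\top$,
$$\sum_uB^{(2)}\le C\sum_{j\le k}\|\Delta_jM_{jk}\|_{\rm HS}\|M_{jk}\Delta_k\|_{\rm HS}\le CJ.$$

In case (b) there is a single value of $u$ and $\eta_{ij}\le1$, so the same three bounds hold. ∎

## H Proof of Proposition 3

Put $\kappa=3/(2-2^{2/3})$, which lies in $(7,8)$. Choose $p\ge1$ so large that $u_0:=1/(2\kappa(2^p-1))\le1/\lambda$. For $0\le k<p$ let $u_k=2^ku_0$ and $v_k=\kappa u_k$. Then $\sum_k2v_k=1$ and $u_k<1/14$.

By Proposition 2(a) and gluing, for each $k$ there is a joint law of four vectors $(Z_k,S_k,Z_k',S_k')$ with these properties:

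- $Z_k\sim\Gamma_{u_k}$ and $S_k\sim\Pi_{2v_k}$ are independent.
- $Z_k'\sim\Gamma_{4u_k}$ and $S_k'\sim\Pi_{v_k}$ are independent.
- The error $E_k=Z_k'+2^{1/3}S_k'-Z_k-S_k$ satisfies $\langle E_k,\hat f\rangle\in\mathcal E(B_{u_k}(f))$.

**The chain.** Start from $Z_0\sim\Gamma_{u_0}$. At step $k$, use fresh randomness to draw $(S_k,Z_k',S_k')$ from its conditional law given $Z_k$. Then take a fresh $\Xi_k\sim\Gamma_{u_k}$ and set
$$Z_{k+1}=\tfrac12Z_k'+\Xi_k,\qquad Z_k''=\tfrac12Z_k'-\Xi_k.$$
These are independent copies of $\Gamma_{2u_k}$ with sum $Z_k'$.

The conditional law of $S_k$ given the past is its marginal law. So the $S_k$ are independent, and $S=\sum_kS_k\sim\Pi_1$. Step $k$ uses the past only through $Z_k$. By induction, $Z_k$ and the vectors $Z_j'',S_j'$ with $j<k$ are mutually independent. Consequently,
$$S+Z_0+\sum_kE_k=Z_p+\sum_kZ_k''+2^{1/3}\sum_kS_k'\ \sim\ \Gamma_{u_*}+2^{1/3}\Pi_{1/2}, \tag{16}$$
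where $u_*=u_0+1-2^{-1/3}\in[1/5,1]$.

**Adding the errors.** The errors $E_k$ are dependent, so we use hypercontractivity. The vectors $Z_k'$ and $Z_{k+1}$ are jointly Gaussian, with coordinatewise correlation $2^{-1/2}$. For this correlation, the theorem of Nelson (1973) states that
$$\big\|\mathbb E[\phi(Z_{k+1})\mid Z_k']\big\|_{L^3}\le\|\phi(Z_{k+1})\|_{L^2}.$$
Put $h_k=e^{\theta\langle E_k,\hat f\rangle}$ and $\phi_k(Z_k)=\mathbb E[\prod_{j\ge k}h_j\mid Z_k]$, with $\phi_p=1$. By construction,
$$\phi_k(Z_k)=\mathbb E\Big[h_k\,\mathbb E[\phi_{k+1}(Z_{k+1})\mid Z_k']\ \Big|\ Z_k\Big].$$
The inequalities of Jensen, Hölder and Nelson give $\|\phi_k\|_{L^2}\le\|h_k\|_{L^6}\|\phi_{k+1}\|_{L^2}$. Hence, for $|\theta|\le c$,
$$\mathbb E\prod_kh_k\le\prod_k\|h_k\|_{L^6}\le\exp\Big(C\theta^2\sum_kB_{u_k}(f)\Big)\le e^{C\theta^2J}.$$
Thus $\sum_k\langle E_k,\hat f\rangle\in\mathcal E(J)$.

**The last step.** Apply Proposition 2(b) to the vector (16), with $u=u_*$ and $v=1/2$. This couples it to $\Gamma_{1+u_0}$ with an error in $\mathcal E(J)$. Write the latter vector as $\Gamma_1+\Gamma_{u_0}$. The two leftover terms $\langle Z_0,\hat f\rangle$ and $\langle\Gamma_{u_0},\hat f\rangle$ are centered normal variables with variance $u_0|\hat f|^2\le u_0\lambda\le1$.

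Therefore $\langle S-\Gamma_1,\hat f\rangle$ is a sum of four variables in $\mathcal E(J)$, which proves the proposition. ∎
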